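# Retaining Old Frames: Worst-Case Query Limits of Temporal ReSTIR

Claude

*Autonomous unpublished manuscript*

Unbiased temporal reuse in ReSTIR evaluates new paths in the previous frame's scene, so the renderer must keep that scene alive. We determine what retained scenes are worth in a query model. We study one pixel whose integrand changes by at most $\delta$ per frame in $L^1$. Its black-box path sampler may change arbitrarily, provided contributions stay bounded. The renderer keeps $k$ earlier frames, on a schedule fixed in advance, and makes a fixed number $n\ge4(k+1)$ of path queries per frame. Error is measured for the worst animation and the worst frame after start-up.

For each fixed $k$, we prove that the least variance of any unbiased estimator is $\Theta(\delta^{k/(k+1)})$ as $\delta\to0$. If bias is allowed, the least mean squared error is $\Theta(\delta^{(2k+2)/(2k+3)})$. Both lower bounds cover adaptive estimators that store every path they see.

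We attain the unbiased rates within generalized resampled importance sampling by nesting capped ReSTIR chains. For $k=1$, this is a single reservoir with a modified MIS weight. The same reservoir with generalized Talbot weights has worst-case variance $\Omega(\delta^{1/3})$ under every M-cap.

## 1 INTRODUCTION

Real-time renderers trace few paths per pixel and depend on reusing work from earlier frames. ReSTIR [Bitterli et al. 2020] does this by resampling, and the generalized resampled importance sampling (GRIS) of Lin et al. [2022] gives conditions under which the result is unbiased.

In a changing scene, these conditions have a cost. To weight a new path, GRIS asks how likely the previous frame was to produce it. Lin et al. [2022, Appendix B] conclude that unbiased reuse needs path evaluations in two frames. This means keeping the old geometry, lights and materials.

That argument concerns the GRIS weights. It does not say whether some other estimator could do without the old scene. Nor does it say whether ReSTIR uses that scene optimally, or whether a second old scene would help.

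We answer these questions in a single-pixel query model with fixed retention schedules and worst-case error. In this model, we:

- Find the optimal unbiased rate for every fixed number of retained frames (Theorem 1),
- Find the optimal biased rate, which unbiased estimators need $2k+2$ frames, in place of $k$, to match (Theorem 2),
- Attain the unbiased rates by GRIS passes with non-negative contribution weights (Theorem 3),
- Show that a single temporal reservoir with Talbot weights misses the optimal rate polynomially (Proposition 4).

| Retained frames | 0 | 1 | 2 | $k$ |
|---|---|---|---|---|
| Unbiased | $1$ | $\delta^{1/2}$ | $\delta^{2/3}$ | $\delta^{k/(k+1)}$ |
| Bias allowed | $\delta^{2/3}$ | $\delta^{4/5}$ | $\delta^{6/7}$ | $\delta^{(2k+2)/(2k+3)}$ |

Table 1. *Order of the optimal worst-case mean squared error as $\delta\to0$, with all other parameters fixed.*

### 1.1 Paper Roadmap

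Section 2 covers related work, and Section 3 reviews temporal resampling. Section 4 defines the model and states the optimal rates. Section 5 derives the lower bounds, and Section 6 matches them with a simple signed estimator. Section 7 gives the resampling algorithm. Section 8 discusses consequences and limitations.

Longer proofs are in Appendix A. Readers who mainly want the algorithm can skip the starred sections (⋆).

## 2 BACKGROUND

Our problem combines sample reuse in rendering with the estimation of slowly changing quantities.

*Resampling.* GRIS extends resampled importance sampling [Talbot 2005] to correlated inputs from different domains. Later work adds mutations [Sawhney et al. 2024], splats reservoirs between frames [Liu et al. 2025], and improves spatial reuse and decorrelation [Hedstrom et al. 2026; Lin et al. 2026]. We know of no lower bound in this literature that covers all forms of temporal reuse.

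*Estimating changes.* Adding an estimated change to an old estimate is classical in survey sampling [Patterson 1950]. It appears in rendering as control variates [Nicolet et al. 2023; Rousselle et al. 2016].

The closest theory we know concerns traces of changing matrices. Dharangutte and Musco [2021] use a damped recursion on consecutive matrices. Woodruff et al. [2022] use a binary tree of differences and prove nearly matching lower bounds on total queries. Their model keeps all earlier matrices accessible. Our Section 6 adapts this tree idea, a relative of multilevel Monte Carlo [Giles 2008], to limited retention and a per-frame budget. Nested reference points also appear in stochastic optimization [Zhou et al. 2018].

*Merge schedules.* Dropping a frame merges two intervals of time. Schedules with a bounded number of merged components arise in data-structure dynamization, which also has $k$-th root tradeoffs [Bentley and Saxe 1980; Mathieu et al. 2021]. There, a merge costs rebuilding work. Here, it limits what future samples can reveal, which needs a different argument (Lemma 2).

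*Standard tools.* We use two-point statistical lower bounds [Chapman and Robbins 1951; Tsybakov 2009] and the martingale decomposition of resampling error [Del Moral 2004]. Our MIS weight is a GRIS form of Keyfitz's [1951] rule for keeping a sampled unit when its probability changes.

## 3 TEMPORAL RESAMPLING REVIEW

We describe all frames in a common domain $\Omega$, so the temporal shift is the identity. Motion compensation by bijections onto $\Omega$ can be absorbed into the integrands and PDFs. We write $\|\cdot\|$ for the $L^1$ norm and use the integrand $f\ge0$ as the target function.

A *reservoir for $f$* holds a sample $Y$ and an unbiased contribution weight $W\ge0$. With $S=f(Y)W$, this means

$$\mathbb E[S\,\varphi(Y)]=\int_\Omega f\varphi\quad\text{for all bounded }\varphi. \tag{1}$$

A GRIS pass gives each candidate $x_i$ the resampling weight $w_i=m_i(x_i)f(x_i)W_i$, where the MIS weights $m_i$ sum to one. It selects $Y$ proportionally to the $w_i$, using independent random numbers, and sets $S=\sum_iw_i$. If $S=0$, the choice of $Y$ is irrelevant.

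Temporal ReSTIR resamples between the previous reservoir and one new sample. Once the confidence reaches its cap $M$, the generalized Talbot weights are

$$m_{\rm old}=\frac{Mf_{t-1}}{Mf_{t-1}+f_t},\qquad m_{\rm new}=1-m_{\rm old}. \tag{2}$$

Evaluating $m_{\rm new}$ at the new sample is the step that needs the old scene.

## 4 RENDERING WITH RETAINED FRAMES

### 4.1 Formulation

Let $\Omega=[0,1]$, $C\ge1$ and $0<\delta\le1/2$. An *animation* gives each frame $t=0,1,\dots$ an integrand $f_t$ and a sampling PDF $q_t$ with

$$0\le f_t\le Cq_t,\qquad I_t:=\|f_t\|\le1,\qquad\|f_{t+1}-f_t\|\le\delta. \tag{3}$$

The first condition says that $q_t$ is *reasonable* in the sense of Lin et al. [2022].

A *schedule* is a fixed sequence of sets $\mathcal K_t$ of retained frames, with

$$\mathcal K_0=\emptyset,\qquad|\mathcal K_t|\le k,\qquad\mathcal K_{t+1}\subset\mathcal K_t\cup\{t\}.$$

During frame $t$, the frames in $\mathcal K_t\cup\{t\}$ are *available*. A *query* to an available frame $r$ either draws a new independent sample $x\sim q_r$ or names any point $x\in\Omega$. It returns $x$, $f_r(x)$ and $q_r(x)$.

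An estimator makes at most $n$ queries during each frame $t$ and then outputs $\hat I_t$. It may be randomized and adaptive, knows $C$ and $\delta$, and has unlimited memory and computation. Define

$$\mathrm{err}_t=\sup_{\text{animations}}\mathbb E\big[(\hat I_t-I_t)^2\big].$$

The estimator's *error* is $\limsup_{t\to\infty}\mathrm{err}_t$.

### 4.2 Optimal Rates

Let $E_k$ be the infimum of the error over all schedules and estimators. Let $V_k$ be the same infimum over estimators that are unbiased in every frame of every animation.

**Theorem 1 (Unbiased Reuse).** *For all $k\ge0$ and $n\ge4(k+1)$,*

$$\boxed{\ \frac1{400}\,\frac Cn\,\delta^{\frac k{k+1}}\ \le\ V_k\ \le\ 16(k+1)^3\,\frac Cn\,\delta^{\frac k{k+1}}.\ }$$

**Theorem 2 (Biased Reuse).** *For all $k\ge0$ and $n\ge4(k+1)$ with $\delta\le n/C\le\delta^{-1/2}$,*

$$\boxed{\ 2^{-15}\Big(\frac{C\delta}n\Big)^{\frac{2k+2}{2k+3}}\ \le\ E_k\ \le\ 20(k+1)^3\Big(\frac{C\delta}n\Big)^{\frac{2k+2}{2k+3}}.\ }$$

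*Proof.* Sections 5 and 6. □

Neither lower bound needs $n\ge4(k+1)$. Each also holds for $\mathrm{err}_t$ at some frame in every run of $\lceil1/\delta\rceil$ consecutive frames after frame 0.

## 5 LOWER BOUND ANALYSIS ⋆

### 5.1 A Hard Animation ⋆

In each frame of our animation, a small *cohort* of paths becomes samplable and an old cohort disappears. The cohorts differ in average brightness.

Fix a schedule, an estimator and any starting frame. Renumber time so that the starting frame is 0. Let $H=\lceil1/\delta\rceil\le2/\delta$. Choose $1\le t\le H$ and $h\in[0,1]^t$, and set $h_u=0$ for all other $u$.

For a large integer $Q$, split $\Omega$ into $Q^2$ equal intervals, called *atoms*. Choose disjoint cohorts $A_u$, for $-H<u\le H$, of $Q$ atoms each. In $A_u$, mark $\lfloor\theta_uQ\rfloor$ atoms as *lit*, where

$$\theta_u=\frac{1+h_u}{4C}.$$

All these choices are uniformly random.

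For $0\le s\le H$, let $q_s$ be uniform on the cohorts with $s-H<u\le s$. Let $f_s=Cq_s$ on lit atoms and $f_s=0$ elsewhere. Keep the scene still before frame 0 and after frame $H$.

Each cohort contributes at most $1/(2H)$ to the integral, so Equation 3 holds. The value $I_t$ does not depend on the random choices.

### 5.2 What a Sample Reveals ⋆

During frame $s\ge1$, cut $\{1,\dots,s\}$ after each retained frame. This gives a partition $\mathcal P_s$ into at most $k+1$ intervals, called *cells*. The cells of $\mathcal P_s$ arise by appending $\{s\}$ to $\mathcal P_{s-1}$ and merging some consecutive members.

Evaluating a new path in the available frames reveals the cell in which it appeared. It cannot locate that moment within the cell. With $h(B)=\sum_{u\in B}h_u$, this suggests measuring information by

$$J_t(h)=\sum_{s=1}^t\ \sum_{B\in\mathcal P_s}\frac{h(B)^2}{|B|}.$$

**Lemma 1.** *Let $\Delta=\frac1{4H}\sum_uh_u$, and suppose $\frac{nJ_t(h)}{3CH}\le\kappa\le1$. Then $\mathrm{err}_t\ge\Delta^2/16$. For an unbiased estimator, also $\Delta^2\le\kappa\,(4\,\mathrm{err}_t+\Delta^2)$.*

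*Proof.* Section A.1. □

The central fact is that every schedule leaves some large brightness change poorly observed.

**Lemma 2.** *In each of the following cases, there are $1\le t\le H$, a number $R$, and $g\in[0,1/\mu]^t$ with $\sum_ug_u=R$ and $J_t(g)\le R$:*

*(a) for $\mu=1/H$, with $R\ge\frac18H^{1/(k+1)}$;*

*(b) for any $1\le\mu\le H$, with $R\ge\frac18(H/\mu)^{1/(k+2)}$.*

*Proof.* Section A.2. □

### 5.3 Deriving the Bounds ⋆

*Unbiased estimators.* Take $h=\eta g$, with $g$ from Lemma 2(a) and small $\eta>0$. Apply Lemma 1 with $\Delta=\eta R/(4H)$ and $\kappa=\eta^2nR/(3CH)$. Dividing by $\eta^2$ and letting $\eta\to0$ gives

$$\mathrm{err}_t\ge\frac{3CR}{64nH}\ge\frac3{512}\frac CnH^{-\frac k{k+1}}\ge\frac1{400}\frac Cn\delta^{\frac k{k+1}}.$$

*Arbitrary estimators.* The assumption on $n/C$ gives $1\le nH/C\le H^{3/2}$. Set

$$y=(nH/C)^{1/(2k+3)},\qquad\mu=H/y^{k+2}.$$

Since $(k+2)/(2k+3)\le2/3$, we have $1\le\mu\le H$. Lemma 2(b) gives $R\ge y/8$, so $h=\mu yg/(8R)$ lies in $[0,1]^t$. For this $h$,

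$$J_t(h)\le\frac{\mu^2y^2}{64R}\le\frac{\mu^2y}8=\frac{CH}{8n},\qquad\Delta=\frac{\mu y}{32H}=\frac{y^{-(k+1)}}{32}.$$

Lemma 1 yields

$$\mathrm{err}_t\ge2^{-14}y^{-(2k+2)}\ge2^{-15}(C\delta/n)^{\frac{2k+2}{2k+3}}.$$

The starting frame was arbitrary, so both lower bounds follow.

## 6 MATCHING THE BOUNDS WITH DIFFERENCES ⋆

For available frames $r\le s$, draw $X\sim q_s$ and $X'\sim q_r$. Four queries give

$$d(r,s)=\frac{(f_s-f_r)_+(X)}{q_s(X)}-\frac{(f_r-f_s)_+(X')}{q_r(X')}.$$

The two terms are independent and lie in $[0,C]$. Thus $d(r,s)$ has mean $I_s-I_r$ and variance at most $C\|f_s-f_r\|\le C\delta(s-r)$.

*Schedule.* Let $K=k+1$. Choose positive integers $b,\omega$ with $\omega b^K\ge1/\delta$, and set $P_j=\omega b^{K-j}$ for $1\le j\le K$. During frame $s\ge1$, retain for each $j\le k$ the largest multiple $r_j(s)$ of $P_j$ strictly below $s$. Set $r_K(s)=s$.

*Samples.* In frame $s$, let $d_1(s)$ average $\lfloor n/(4K)\rfloor$ ordinary importance sampling estimates of $I_{r_1(s)}$. For $2\le j\le K$, let $d_j(s)$ average equally many independent copies of $d(r_{j-1}(s),r_j(s))$.

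When $P_j$ divides $t\ge1$, let $\bar d_j(t)$ be the mean of $d_j(s)$ over $t-P_j<s\le t$. We have $r_j(s)-r_{j-1}(s)\le bP_j$ and $1/P_1\le\delta b$. Hence, for every $j$,

$$\mathrm{Var}[\bar d_j(t)]\le8KC\delta b/n.$$

*Estimator.* Let $\hat I_0$ be an importance sampling estimate. If $\omega$ does not divide $t$, repeat the last output. Otherwise, take the least $j$ for which $P_j$ divides $t$, and output

$$\hat I_t=\hat I_{r_{j-1}(t)}+\sum_{i=j}^K\bar d_i(t), \tag{4}$$

omitting the first term when $j=1$.

*Error.* For $t\ge P_1$, unrolling Equation 4 takes at most $K$ steps and ends at a positive multiple of $P_1$. The steps use disjoint sets of frames. So $\hat I_t$ sums at most $K^2$ independent terms $\bar d_i$.

The retained frames used by $\bar d_i(t)$ stay constant throughout its window. The expectations in Equation 4 therefore telescope, except that $I_t$ is replaced by its average over the last $\omega$ frames. Each step adds bias at most $\delta(\omega-1)$, as does repeating an output. Thus

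$$\mathrm{Var}[\hat I_t]\le8K^3C\delta b/n,\qquad|\mathbb E\hat I_t-I_t|\le2K\delta(\omega-1).$$

For Theorem 1, take $\omega=1$ and $b=\lceil\delta^{-1/K}\rceil$. Every frame is then unbiased, and the bound follows.

For Theorem 2, set $y=(n/(C\delta))^{1/(2K+1)}\ge1$, $b=\lceil y\rceil$ and $\omega=\lceil1/(\delta y^K)\rceil$. The variance is at most $16K^3y^{-2K}$ and the squared bias at most $4K^2y^{-2K}$. This completes both theorems.

## 7 NESTED RESTIR

Equation 4 returns a number, which may be negative. A ReSTIR pipeline needs a path with a non-negative contribution weight for later passes to reuse. This stronger requirement leaves the optimal exponent unchanged.

### 7.1 Overlap MIS Weights

Consider a pass $v$ for frame $t_v$, whose integrand and PDF we abbreviate as $f_v,q_v$. Its inputs are a new sample $X_v\sim q_v$ and some reservoirs $u$. These have fixed coefficients $c_{vu}\ge0$ with $\sum_uc_{vu}\le1$. We use

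$$\boxed{\ m_u=c_{vu}\min\Big(1,\frac{f_u}{f_v}\Big),\qquad m_{\rm new}=1-\sum_um_u.\ } \tag{5}$$

Define

$$a_{vu}=\min(1,f_v/f_u),\qquad\gamma_v=f_v-\sum_uc_{vu}\min(f_u,f_v),$$

with $a_{vu}=1$ where $f_u=0$. The resampling weights are then

$$w_u=c_{vu}\,a_{vu}(Y_u)\,S_u,\qquad w_{\rm new}=\gamma_v(X_v)/q_v(X_v)\in[0,C].$$

Since $a_{vu}\le1$, reuse never amplifies an input. Since $a_{vu}f_u=\min(f_u,f_v)$, Equation 1 passes from the inputs to the output.

A *merge* is the special case of $L$ reservoirs for the same frame, each with coefficient $1/L$. It has $\gamma_v=0$ and needs no queries.

### 7.2 Chains at Several Frame Rates

We run capped chains on successively sparser sets of frames, each feeding the next faster chain.

Let $k\ge1$, let $b\ge2$ be an integer, and set $\Lambda=\lfloor k/2\rfloor$, $\varepsilon=1/b$ and $\rho=1-\varepsilon$. Define periods $L_0=1$ and, for $j\ge1$,

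$$L_j=b^{2j}\ \ (k\text{ odd}),\qquad L_j=b^{2j-1}\ \ (k\text{ even}).$$

In both cases, $L_\Lambda=b^{k-1}$ and $L_{\Lambda+1}=b^{k+1}$.

For each level $0\le j\le\Lambda$ and each multiple $r\ge0$ of $L_j$, *pool* $(j,r)$ holds $L_j$ reservoirs for frame $r$. Its $i$-th reservoir comes from one pass with these inputs:

1. *(History)* The $i$-th reservoir of pool $(j,r-L_j)$, with coefficient $\rho$.
2. *(Slower level)* If $j<\Lambda$, a newly drawn merge of pool $(j+1,r^\uparrow)$, with coefficient $\varepsilon$. Here $r^\uparrow=L_{j+1}(\lfloor r/L_{j+1}\rfloor-1)$, so $r-r^\uparrow<2L_{j+1}$.
3. *(New candidate)* One sample from $q_r$.

For even $k$, level 0 omits its history and gives the merge coefficient 1. Inputs with negative frame numbers are omitted. The output for frame $t$ is the single reservoir in pool $(0,t)$.

*Timing.* Pool $(0,t)$ is built during frame $t$. For $j\ge1$, pool $(j,r)$ is built during frames $r+1,\dots,r+L_j$, one reservoir per frame. Within each frame, slower levels run first, so all inputs are ready when needed.

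*Retention.* Each level $j\ge1$ retains the two largest multiples of $L_j$ strictly below the current frame. For odd $k$, level 0 retains the previous frame. These are at most $k$ frames. They make $r$, $r-L_j$ and $r^\uparrow$ available whenever a pass uses them.

*Cost.* A pass draws one sample and evaluates it in at most two older frames. It also evaluates at most two reused samples in frame $r$. Only two pools per level need to be stored.

**Theorem 3 (Nested ReSTIR).** *Let $k\ge1$, $b\ge2$ and $\delta\le b^{-(k+1)}$. Nested ReSTIR retains at most $k$ frames and makes at most $5(\Lambda+1)$ queries per frame. In every frame it outputs a reservoir $(Y_t,W_t)$ for $f_t$, and*

$$\boxed{\ \limsup_{t\to\infty}\ \sup_{\text{animations}}\mathrm{Var}[f_t(Y_t)W_t]\le74(\Lambda+1)\,C\,b^{-k}.\ }$$

*Proof.* Section A.3. □

For $\delta\le2^{-(k+1)}$, take $b=\lfloor\delta^{-1/(k+1)}\rfloor$ and merge as many independent copies as the budget allows. The result matches Theorem 1 up to a factor depending only on $k$.

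## 8 RESULTS AND DISCUSSION

### 8.1 Consequences for ReSTIR

*No retained frame.* Plain importance sampling has variance at most $C/n$, while $V_0\ge C/(400n)$. Without an old scene, unbiased temporal reuse gains at most a constant factor in the worst case, however small $\delta>0$ is. In our model, this extends the observation of Lin et al. from GRIS to all estimators.

*One retained frame.* For $k=1$, nested ReSTIR is ordinary temporal ReSTIR with cap $M=b-1\approx\delta^{-1/2}$ and

$$m_{\rm old}=\frac M{M+1}\min\Big(1,\frac{f_{t-1}}{f_t}\Big).$$

One reservoir thus attains the optimal rate $\delta^{1/2}$, even against estimators with unlimited sample storage. The change of MIS weight matters.

**Proposition 4.** *Consider temporal-only ReSTIR with one reservoir, one new sample per frame, target $f_t$, and the weights of Equation 2. For every integer cap $M\ge1$, its error is at least $\delta^{1/3}/400$.*

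*Proof.* Section A.4. □

*More retained frames.* Each further frame improves the exponent. With two frames, unbiased resampling reaches $\delta^{2/3}$, the best rate of any biased temporal filter that keeps no old scene.

### 8.2 Limitations

The lower bounds use black-box samplers whose supports move. If one fixed PDF is reasonable for all frames, paths can be drawn early and evaluated before a frame is dropped. Our lower bounds do not cover that subclass. They also exclude side information such as light creation times, random numbers shared between frames' samplers, and neighboring pixels.

The results are theoretical, and we have not measured rendering performance. The constants are not optimized, and nested ReSTIR stores up to $4b^{k-1}$ reservoirs in its pools.

## 9 CONCLUSION

In our query model, the number of retained scenes determines the optimal worst-case rate of temporal reuse. Storing more samples cannot make up for a dropped scene. GRIS attains the unbiased optimum for every fixed $k$, given overlap MIS weights and nested chains.

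### 9.1 Future work

*Schedules.* We do not determine the rates for error averaged over frames, or for random or sample-dependent schedules.

*Many frames.* Our bounds differ by a factor $O((k+1)^3)$. The exact dependence on $k$ remains open.

*Storage.* Equation 4 needs only $O(k)$ stored numbers. We do not know whether GRIS can reach the same rates with $O(k)$ reservoirs.

## A PROOFS

### A.1 Information per Query, Section 5.2

Let $\mathrm{Hel}^2=\int(\sqrt p-\sqrt{p'})^2$ denote squared Hellinger distance. We use the standard inequalities $\mathrm{Hel}^2\le\mathrm{KL}\le\chi^2$ and $\mathrm{Hel}^2\le2\,\mathrm{TV}$ [Tsybakov 2009, Section 2.4]. We may assume $\mathrm{err}_t<\infty$.

*An idealized oracle.* Treat frames before 0 as frame 0. On a draw from frame $r$, the idealized oracle picks $u$ uniformly from the integers in $(r-H,r]$. It sets a lit flag with probability $\theta_u$ and picks an independent uniform $x\in\Omega$. It assigns $u$ and the flag to the atom containing $x$, replacing any earlier assignment. It answers all queries according to these assignments, returning zeros on unassigned atoms.

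Let $T$ bound the total number of queries up to frame $t$, including those before the starting frame. Reveal the real animation's random atoms only as they are queried. While the two oracles agree, they can differ on the next query in four ways:

- A real draw repeats an atom, with probability at most $T/Q$.
- An idealized draw hits a previously queried atom, with probability at most $T/Q^2$.
- Rounding changes the flag, with probability at most $1/Q$.
- A named, previously unqueried atom lies in a cohort, with probability at most $2HQ/(Q^2-T)$.

Outside these events, symmetry makes a newly drawn atom uniform among the unqueried atoms, so the answers can be coupled. The total variation distance between the two transcripts therefore tends to zero as $Q\to\infty$.

*Information.* For an idealized draw made during frame $s$, define a *record* consisting of $x$, the flag and a label. The label is $u$ if $u\le0$, and otherwise the cell of $\mathcal P_s$ containing $u$.

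The records determine all answers up to frame $t$. This is clear for $u\le0$. A cohort $u\ge1$ is present in frame $r'\le H$ exactly when $u\le r'$. Every frame available at time $s$ or later is either available at time $s$ or newer than $s$. In both cases, the cell decides whether $u\le r'$.

Compare the records under $h$ and under $0$. A draw from an available frame gives each cell $B$ probability either $0$ or $|B|/H$. Given $B$, the flag probability changes from $1/(4C)$ by $h(B)/(4C|B|)$. Nothing else in the record changes in law. Its KL divergence is thus at most

$$\sum_{B\in\mathcal P_s}\frac{|B|}H\cdot\frac{\big(h(B)/(4C|B|)\big)^2}{\frac1{4C}\cdot\frac34}=\frac1{3CH}\sum_{B\in\mathcal P_s}\frac{h(B)^2}{|B|}.$$

Draws made before frame 1 contribute nothing. The chain rule, which allows adaptive queries, bounds the total divergence by $\kappa$.

Let $p_0,p_1$ be densities of $\hat I_t$ under the real random animations for $0$ and $h$, with respect to a common measure. Data processing and the triangle inequality give

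$$\limsup_{Q\to\infty}\mathrm{Hel}^2(p_0,p_1)\le\kappa.$$

The corresponding integrals $z_0,z_1$ satisfy $\Delta_Q:=z_1-z_0\to\Delta$.

*Arbitrary estimators.* By the Cauchy–Schwarz inequality,

$$\Delta_Q\big(1-\tfrac12\mathrm{Hel}^2\big)\le\int\big(|z-z_0|+|z-z_1|\big)\sqrt{p_0p_1}\le2\sqrt{\mathrm{err}_t}.$$

Letting $Q\to\infty$ and using $\kappa\le1$ proves the first claim.

*Unbiased estimators.* With $\bar z=(z_0+z_1)/2$,

$$\Delta_Q^2=\Big(\int(z-\bar z)(p_1-p_0)\Big)^2\le\mathrm{Hel}^2\cdot2\int(z-\bar z)^2(p_0+p_1)\le\mathrm{Hel}^2\,(4\,\mathrm{err}_t+\Delta_Q^2).$$

Letting $Q\to\infty$ proves the second claim. □

### A.2 Arbitrary Schedules, Section 5.2

*Counts.* We give each cell a *count*, which acts as an effective sample size. A cell $B\in\mathcal P_t$ is a union of *pieces* $B'$. Each piece is either a cell of $\mathcal P_{t-1}$, with its previous count $N(B')$, or the singleton $\{t\}$, with count $\mu$. Define

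$$\sigma(B)=\sum_{B'}\frac{|B'|}{N(B')},\qquad\tilde N(B)=\frac{|B|}{\sigma(B)},\qquad N_t(B)=\tilde N(B)+1.$$

Thus $\tilde N$ is a weighted harmonic mean of the pieces' counts. Set

$$R_t=\sum_{B\in\mathcal P_t}\frac{|B|}{N_t(B)},\qquad R=\max_{t\le H}R_t.$$

Counts at time $H$ are at most $\mu+H\le2H$, so $R\ge1/2$.

*Constructing $g$.* For each $B\in\mathcal P_t$, we construct $g\in[0,1/\mu]^B$ with two properties. First, $g(B)=|B|/N_t(B)$. Second, the terms of $J_t(g)$ from cells contained in $B$ sum to at most $g(B)$.

Inductively, concatenate the vectors of the pieces, giving the new singleton the value $1/\mu$. The entries sum to $\sigma$, and the terms from earlier times sum to at most $\sigma$. Including the term for time $t$ gives at most

$$\sigma+\sigma^2/|B|=\sigma(1+1/\tilde N).$$

Multiplying the vector by $\tilde N/(\tilde N+1)$ gives both properties.

Every earlier cell lies in exactly one current cell. Concatenating over $\mathcal P_t$, at a time with $R_t=R$, therefore gives the required $g$. It remains to bound $R$ from below.

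*Bounding counts.* Number the cells from oldest to newest, and let $\lambda=2R+3\le8R$. Suppose $\nu\ge\max(\mu,1)$ bounds the counts in all positions beyond $j$, at all times up to $H$. We claim that the count in position $j$ never exceeds $\lambda\nu$.

Let $B$ be the $j$-th cell at time $t$, with count $N_t$. Let $D_t=t-\max B$ be the total size of the later cells. Then $D_t\le\nu R$, so it suffices to prove, by induction on $t$, that

$$N_t-D_t\le(R+3)\nu. \tag{6}$$

If $\tilde N\le(R+2)\nu$, this is immediate. Suppose instead that $\tilde N>(R+2)\nu$.

The earlier cells use at least $j-1$ pieces. So the only piece of $B$ that can have count above $\nu$ is the $j$-th cell $B'$ of $\mathcal P_{t-1}$. Hence $B'$ is the first piece of $B$, and its count $N'$ is at least $\tilde N$.

Let $l=|B|-|B'|$. From $\sigma\ge|B'|/N'+l/\nu$ and $\sigma\tilde N=|B'|+l$, we obtain

$$\sigma\,(N'-\tilde N)\ge l\,(N'/\nu-1)\ge l\,(R+1).$$

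Also $\sigma=(|B|/N_t)(1+1/\tilde N)\le R+1$. Therefore $\tilde N\le N'-l$.

Since $D_t=D_{t-1}+1-l$, we get $N_t-D_t\le N'-D_{t-1}$. This proves Equation 6 and the claim.

*Case (a).* A cell in position $k+1$ is the last cell, so it contains the new singleton. It has $\tilde N\le\mu|B|\le1$ and count at most 2. Applying the claim $k$ times bounds all counts by $2\lambda^k$. At time $H$, this gives

$$H\le2\lambda^kR\le(8R)^{k+1}.$$

*Case (b).* There are no cells beyond position $k+1$. Starting from $\nu=\mu$ and applying the claim $k+1$ times gives

$$H\le\mu\lambda^{k+1}R\le\mu(8R)^{k+2}.\qquad\square$$

### A.3 Variance of Nested ReSTIR, Section 7.2

Section 7 establishes unbiasedness and the resource bounds. For the variance, we may enlarge $\delta$ to $b^{-(k+1)}$. Fix the output pass $o$ of frame $t$, and consider the passes it depends on, including merges.

*A backward walk.* Start at $o$. From pass $v$, move to input $u$ with probability $c_{vu}$, and stop with the remaining probability. Let $\pi_v$ be the probability of visiting $v$, and let $\tau_v=t-t_v$.

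At level $j$, the walk takes at most $b-1$ history steps on average, each spanning $L_j$ frames. Moving up spans fewer than $2L_{j+1}$ frames. The expected span covered before leaving level $j$ is therefore at most

$$(b+1)\sum_{i\le j}L_i\le3bL_j.$$

In the same way, a walk from any pass has expected total span at most $3bL_\Lambda=3b^k$.

The walk enters each pool at a uniformly random index, which history steps preserve. After entering a level, it takes at least $i$ history steps with probability at most $\rho^i$. Hence the pool passes at level $j$ satisfy

$$\pi_v\le\frac1{L_j},\qquad\sum_v\pi_v\le b,\qquad\sum_v\pi_v\tau_v\le\sum_{i\ge0}\rho^i(3b+i)L_j\le4b^2L_j. \tag{7}$$

*Lost weight.* Define $\psi_o=1$ and $\psi_u=\sum_vc_{vu}a_{vu}\psi_v$. Then $\psi_v=\pi_v(1-\ell_v)$, where $\ell_v\in[0,1]$ is an average of $1-\prod a$ over the routes from $v$ to $o$.

Along a route, $f_v$ times the product of the factors so far never exceeds the current integrand. A step from $u$ to $u'$ thus removes at most $(f_u-f_{u'})_+$. Frame numbers never decrease along the route, so

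$$\int f_v\ell_v\le\delta\tau_v. \tag{8}$$

*Martingale decomposition.* Write $(x_i,w_i)$ for the candidates of pass $v$. The recursion for $\psi$ gives the telescoping identity

$$S_o-I_t=\sum_v\Big[w_{\rm new}\psi_v(X_v)-\int\gamma_v\psi_v\Big]+\sum_v\Big[S_v\psi_v(Y_v)-\sum_iw_i\psi_v(x_i)\Big].$$

In execution order, the brackets are martingale differences, so their variances add. The second bracket has conditional variance

$$\sum_{i<i'}w_iw_{i'}\big(\psi_v(x_i)-\psi_v(x_{i'})\big)^2.$$

Using $(\ell-\ell')^2\le\ell+\ell'$ on $[0,1]$, we get $\mathrm{Var}[S_o]\le\sum_v\pi_v^2(F_v+G_v)$, where

$$F_v=\int\frac{\gamma_v^2}{q_v},\qquad G_v=\mathbb E\sum_iw_i\,\ell_v(x_i)\,(S_v-w_i).$$

*A product bound.* Define $\bar S_v=w_{\rm new}+\sum_uc_{vu}\bar S_u$, so that $\bar S_v\ge S_v$. It has the form $\sum_us_u(X_u)$ with $0\le s_u\le C$, because the coefficient of each new-sample weight is a visit probability.

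We have

$$\|\gamma_v\|\le\Big(1-\sum_uc_{vu}\Big)+\delta\sum_uc_{vu}(t_v-t_u).$$

Summing along the backward walk from $v$ gives $\mathbb E\bar S_v\le1+3b^k\delta\le3$.

Let $Z$ be any sum of terms $w_i\varphi(x_i)$ with fixed $\varphi\ge0$. Every selection preserves such sums in expectation. Given all the new samples, the mean of $Z$ therefore has the form $\sum_uz_u(X_u)$ with $z_u\ge0$. The $X_u$ are independent, so separating equal and unequal indices yields

$$\mathbb E[\bar S_vZ]\le(\mathbb E\bar S_v+C)\,\mathbb EZ\le4C\,\mathbb EZ. \tag{9}$$

*One pool pass.* Let $v$ be a level-$j$ pass after start-up, with history input $*$ and merge $p$. At the top level, set $f_p=\bar S_p=0$. Then

$$\gamma_v=\rho\,(f_v-f_*)_++\varepsilon\,(f_v-f_p)_+.$$

The two positive parts are at most $Cq_v$. Their norms are at most $\delta L_j$ and $\min(1,2\delta b^2L_j)$, respectively. The second bound holds at the top level too, since $\delta b^2L_\Lambda=1$. Hence

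$$F_v\le6C\delta L_j,\qquad\mathbb Ew_{\rm new}\le\delta L_j+\varepsilon\le2\varepsilon.$$

Separating the history candidate gives

$$G_v\le\mathbb E\big[w_*\ell_v(x_*)(\varepsilon\bar S_p+w_{\rm new})\big]+\mathbb E\Big[\bar S_v\sum_{i\ne*}w_i\ell_v(x_i)\Big].$$

Equations 1 and 8 give $\mathbb E[w_*\ell_v(x_*)]\le\delta\tau_v$ and

$$\mathbb E\sum_{i\ne*}w_i\ell_v(x_i)=\int\big(\varepsilon f_v+\rho(f_v-f_*)_+\big)\ell_v\le\varepsilon\delta\tau_v+\delta L_j.$$

The new sample is independent of the history. With Equation 9, we obtain

$$G_v\le C\delta\,(10\varepsilon\tau_v+4L_j).$$

The merge, if present, has $\pi_p=\varepsilon\pi_v$ and $F_p=0$. Equations 8 and 9 give $G_p\le4C\delta(\tau_v+2b^2L_j)$. Together, $v$ and $p$ contribute at most

$$\pi_v^2\,C\delta\,(18L_j+14\varepsilon\tau_v).$$

*Summation.* By Equation 7, each level contributes at most $C\delta(18b+56b)=74Cb^{-k}$.

For even $k$, level 0 consists only of $o$ and its merge $p$. Here $\ell_o=0$ and $\tau_p<2b$. So $F_o\le2C\delta b$, $G_o=0$ and $G_p\le8C\delta b$, which is within the same bound.

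Finally, only finitely many passes omit an input at start-up. They and their merges have $F_v+G_v$ bounded uniformly over animations and $t$. Markov's inequality gives $\pi_v\le3b^k/\tau_v\to0$, so their contribution vanishes. Summing over the $\Lambda+1$ levels proves the theorem. □

### A.4 Talbot Weights, Section 8.1

Let $\rho=M/(M+1)$.

*Small caps.* Suppose $M\le4\delta^{-1/3}$. Take the still scene with $q=1$ and $f=\mathbf 1_{[0,1/2]}$. Once the cap is reached, $S_t=\rho S_{t-1}+(1-\rho)f(X_t)$. Its variance tends to $1/(8M+4)\ge\delta^{1/3}/36$.

*Large caps.* Suppose $M>4\delta^{-1/3}$, and use the perfect samplers $q_t=f_t/I_t$. Up to any frame $t_0\ge M$, let $f=1$ on $[0,1/2]$ and $f=1/M$ elsewhere. Then $S_{t_0}$ equals $I:=I_{t_0}\ge1/2$ exactly, and $Y_{t_0}$ has PDF $f/I$.

In each of the next $T=\min(M,\lfloor1/(2\delta)\rfloor)$ frames, raise $f$ to 1 on a new interval of length $\delta$ in $(1/2,1]$. Afterwards, keep the scene still. This satisfies Equation 3. The sample $Y_{t_0}$ lies in the union $A$ of these intervals with probability $p=\delta T/(MI)\le1/4$.

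Equation 2 multiplies the old weight by $Mf_t/(Mf_{t-1}+f_t)$. This factor is $M/2$ when a point brightens and $\rho$ otherwise. Selections preserve weighted sums in expectation, so

$$\mathbb E[S_{t_0+T}\mid Y_{t_0}]=\text{const}+I\rho^{T-1}(M/2-\rho)\,\mathbf 1_A(Y_{t_0}).$$

Since $\rho^{T-1}\ge1/3$ and $M/2-\rho\ge M/4$,

$$\mathrm{Var}[S_{t_0+T}]\ge I^2p(1-p)\frac{M^2}{144}\ge\frac{\delta TM}{384}.$$

Finally, $\delta TM\ge\min(\delta M^2,M/4)\ge\delta^{1/3}$. As $t_0$ can be arbitrarily large, the proposition follows. □
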